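# A nearly optimal method for split variational inclusion problems with completely accretive operators in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how fast the split variational inclusion problem can be solved in $L^p$, $1<p<\infty$, when the set-valued operators are $m$-completely accretive and the forward steps are nonexpansive in $L^1$ and $L^\infty$. The two inclusions may be coupled by any bounded linear operator on $L^p$. For consistent problems we give an explicit method which converges strongly to the solution nearest to the starting point. After $n$ operator evaluations its residual is $O(n^{-1/p^*}\log^2 n)$, where $p^*=\max\{p,p/(p-1)\}$, uniformly in the underlying measure space. We also prove that on $L^p[0,1]$ no deterministic method, inertial or otherwise, has worst-case residual of smaller order than $n^{-1/p^*}$. The method rounds its corrections to lacunary grids, which makes the resolvent steps and the adjoint steps compatible with a single Lyapunov function.

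*Keywords:* split variational inclusion, completely accretive operator, strong convergence, oracle complexity, inertial method, Banach space.

*2020 MSC:* 47H06, 47H09, 47J25, 65Y20.

## 1. Introduction

Let $X$ be a real Banach space. An operator $T:X\to2^X$ is *$m$-accretive* if, for every $\lambda>0$, its resolvent $J^T_\lambda=(I+\lambda T)^{-1}$ is a nonexpansive mapping defined on all of $X$. Now let $X=L^p(\Omega)$, where $\Omega$ is a $\sigma$-finite measure space and $1<p<\infty$. We call $Q:X\to X$ *absolutely nonexpansive* if
$$\|Qx-Qy\|_1\le\|x-y\|_1,\qquad \|Qx-Qy\|_\infty\le\|x-y\|_\infty\qquad(x,y\in X),$$
where infinite values are allowed. An $m$-accretive operator is *$m$-completely accretive* if its resolvents are order preserving and absolutely nonexpansive. This class is due to Bénilan and Crandall [2]. It contains the standard nonlinear examples in $L^p$, such as the $r$-Laplacian, the total variation operator and obstacle constraints. We write $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$.

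### 1.1. Splitting methods for accretive operators

The zeros of a sum $T+S$, with $S$ single-valued, are the fixed points of the forward-backward mapping $Q=J^T_\lambda(I-\lambda S)$. López, Martín-Márquez, Wang and Xu [10] studied this splitting in Banach spaces. If $Q$ is nonexpansive and has a fixed point, Halpern's iteration [8] gives $\|x_n-Qx_n\|=O(1/n)$ in every norm; see Sabach and Shtern [18]. Recent lower bounds for a single mapping in $\ell_p$, and a survey of such bounds, can be found in [7].

### 1.2. Split variational inclusion

Let $A:X_1\to X_2$ be a bounded linear operator. The split variational inclusion problem is to find a point of
$$\Gamma=\{x\in X_1:\ 0\in(T_1+S_1)x,\quad 0\in(T_2+S_2)Ax\}.\tag{1.1}$$
Moudafi [13] introduced it in Hilbert spaces; see also Byrne, Censor, Gibali and Reich [5]. In Banach spaces there are convergent methods built on metric projections, resolvents of monotone operators and Bregman-type mappings [19, 20, 22].

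Accretive operators present a different difficulty. A resolvent step does not increase the *norm* distance to a solution. A step involving $A^*$ is taken in the dual space and is controlled by a *Bregman* distance. Outside Hilbert spaces, either step can increase the quantity that controls the other. Matsushita and Takahashi [12] combined nonexpansive mappings with metric projections, but each of their iterations requires the convex hull of an entire set of approximate fixed points.

### 1.3. Inertial technique

Inertial extrapolation [17, 1] is meant to speed up iterative methods. With this aim, Oyewole, Izuchukwu, Okeke and Mewomo [16] proposed the following scheme for (1.1) with accretive operators:
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=u_n+\gamma J_1^{-1}A^*J_2(Q_2-I)Au_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)Q_1y_n.\end{cases}\tag{1.2}$$
Here $J_1,J_2$ are the normalized duality mappings and $Q_l=J_\lambda^{T_l}(I-\lambda S_l)$; we display the case of constant $\lambda$. Their weak convergence theorem assumes that $X_1$ satisfies
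$$\|x+y\|^2\le\|x\|^2+2\langle y,J_1x\rangle+2k^2\|y\|^2\quad\text{with }2k^2<1.$$
Taking $x=0$ shows that no nonzero space does so. Chidume [6] had criticized this hypothesis in a related paper. Moreover, (1.2) can diverge in $\ell_p^3$ for every $p\neq2$ (Example 4.2).

Two questions remain. Can (1.1) be solved by an explicit method outside Hilbert spaces, and how much acceleration is possible? We answer them for $X_l=L^{p_l}(\Omega_l)$, $1<p_l<\infty$, under the following hypothesis.

**(H)** For $l=1,2$, the operator $T_l$ is $m$-completely accretive and $I-\lambda S_l$ is absolutely nonexpansive, where $\lambda>0$ is given.

No assumption beyond boundedness is made on $A$. In particular, $A$ need not be positive or bounded on $L^2$. An *evaluation* means one value of some $S_l$ or of a resolvent of some $T_l$. Accuracy is measured by
$$\operatorname{res}(x)=\|x-Q_1x\|_{p_1}+\|Ax-Q_2Ax\|_{p_2}.$$

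**Theorem 1.1.** *Let $1<p_1,p_2<\infty$ and $\nu=\max\{p_1^*,p_2^*\}$.*

(i) *Assume* (H) *and $\Gamma\ne\emptyset$. Algorithm* (3.1), *restarted with doubling run lengths, converges strongly to the point of $\Gamma$ nearest to its starting point $x_0$. After $n\ge n_0$ evaluations, its current output $z$ satisfies*
$$\operatorname{res}(z)\le C\,n^{-1/\nu}\log^2n .$$
*The constants $C,n_0$ depend only on $p_1,p_2$ and on upper bounds for $\|A\|$ and $\operatorname{dist}(x_0,\Gamma)$.*

(ii) *Let $\Omega_1=\Omega_2=[0,1]$. For every deterministic method which knows $A$ and makes at most $n\ge1$ evaluations, there is a problem satisfying* (H), *with $\lambda=1$, $\|A\|\le1$ and $\operatorname{dist}(0,\Gamma)\le1$, on which its output $z$ satisfies*
$$\operatorname{res}(z)\ge\tfrac1{54}(n+2)^{-1/p_1^*}.$$

Thus the optimal exponent is $1/p_1^*$ whenever $p_2^*\le p_1^*$, and in particular when $p_1=p_2$. In this range, no choice of inertia can improve the worst-case rate of our method by more than a factor of order $\log^2 n$. We know of no earlier dimension-free rate for (1.1) with accretive operators and a general $A$ in $L^p$, $p\ne2$.

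The dual step of our method is the mirror descent of Nemirovski and Yudin [14], anchored as in [8]. The lower bounds use the resisting-oracle technique of [14]. Convex functions that imitate a power over long ranges are familiar from the theory of Orlicz spaces [9]. The new ingredient is to pair such a function with a lacunary rounding rule (Lemma 3.1).

## 2. Preliminaries

We write $F(Q)$ for the fixed point set of $Q$, and $a_+=\max\{a,0\}$. The first lemma is a classical interpolation argument; compare [3, 2].

**Lemma 2.1.** *Let $Q:L^p\to L^p$ be absolutely nonexpansive, and let $\Psi:\mathbb R\to[0,\infty)$ be even and convex with $\Psi(0)=0$. Then*
$$\int\Psi(Qx-Qy)\le\int\Psi(x-y)\qquad(x,y\in L^p).$$
*In particular, $Q$ is nonexpansive in $L^p$.*

**Proof.** For $t\ge0$ put $z=y+\max\{-t,\min\{x-y,t\}\}$. Then $|Qz-Qy|\le t$, so
$$\int(|Qx-Qy|-t)_+\le\|Qx-Qz\|_1\le\|x-z\|_1=\int(|x-y|-t)_+ .$$
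There is a positive measure $\varrho$ on $[0,\infty)$ with $\Psi(a)=\int(|a|-t)_+\,d\varrho(t)$. Integrate the inequality against $\varrho$. $\square$

A Banach space $X$ is *$\nu$-uniformly convex*, where $2\le\nu<\infty$, if its modulus of convexity is at least $c\varepsilon^\nu$ for some $c>0$. Equivalently, $X^*$ is $\nu'$-uniformly smooth. The duality mapping $J^*:X^*\to X$ is then determined by
$$\langle J^*\xi,\xi\rangle=\|\xi\|^{\nu'}=\|J^*\xi\|^\nu .$$
The space $L^p$ is $\nu$-uniformly convex for every $\nu\ge\max\{2,p\}$, and there $J^*\xi=\|\xi\|_{p'}^{\nu'-p'}|\xi|^{p'-1}\operatorname{sgn}\xi$ for $\xi\ne0$.

**Lemma 2.2.** [21] *If $X$ is $\nu$-uniformly convex, there is $K>0$ such that*
$$\tfrac1{\nu'}\|\xi+\zeta\|^{\nu'}\le\tfrac1{\nu'}\|\xi\|^{\nu'}+\langle J^*\xi,\zeta\rangle+K\|\zeta\|^{\nu'}\qquad(\xi,\zeta\in X^*).$$

**Lemma 2.3.** [4] *Let $Q$ be a nonexpansive self-mapping of a uniformly convex Banach space. Then $F(Q)$ is closed and convex. If $y_n\rightharpoonup y$ and $\|y_n-Qy_n\|\to0$, then $y\in F(Q)$.*

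The next statement follows from Lyapunov's convexity theorem.

**Lemma 2.4.** [11] *Let $U\subset[0,1]$ be measurable, let $f_1,\dots,f_k\in L^1(U)$, and let $0<\delta\le|U|$. There is $E\subset U$ with $|E|=\delta$ on which each $f_i$ has the same average as on $U$.*

## 3. Main results

### 3.1. The algorithm and its convergence

We work in a slightly wider setting. Let $X$ be $\nu$-uniformly convex with $\nu\ge\max\{p_1^*,p_2^*\}$. For $l=1,2$, let $A_l:X\to L^{p_l}(\Omega_l)$ be bounded and linear, and let $Q_l$ be absolutely nonexpansive on $L^{p_l}(\Omega_l)$. Assume
$$\Gamma=\{x\in X:\ A_lx\in F(Q_l),\ l=1,2\}\neq\emptyset .$$
Fix $x_0\in X$. Let $q$ be the point of $\Gamma$ nearest to $x_0$, and put $R=\|q-x_0\|$. In this subsection $C$ denotes constants which depend only on $p_1,p_2,\nu,K$ and on upper bounds for $\|A_1\|,\|A_2\|,R$.

For a run length $m\ge2$, set
$$M=\lceil2\nu\log_2(m+1)\rceil,\qquad \varepsilon=m^{-1/\nu},\qquad \mu=\frac Mm,\qquad \eta_l=\frac{\varepsilon^{\nu-p_l}}{M}.$$
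Divide the powers of two into the $M$ grids
$$\mathcal T_i=\{2^{i+sM}:s\in\mathbb Z\},\qquad i=1,\dots,M.$$
For a real number $d\neq0$ define
$$[d]_i=\operatorname{sgn}(d)\max\{t\in\mathcal T_i:\ t\le|d|/4\},$$
and put $[0]_i=0$. Let $j_l(a)=|a|^{p_l-1}\operatorname{sgn}a$. These scalar maps act pointwise on functions.

Start from $\xi_0=0\in X^*$ and $w_0^{l,i}=A_lx_0$. For $k=0,\dots,m-1$ compute, for all $l$ and $i$,
$$\begin{cases}
x_k=x_0+J^*\xi_k,\qquad y_k^l=A_lx_k,\\[2pt]
g_k^{l,i}=[w_k^{l,i}-y_k^l]_i,\qquad v_k^{l,i}=Q_l(w_k^{l,i}-g_k^{l,i}),\\[2pt]
\tilde g_k^{l,i}=[v_k^{l,i}-y_k^l]_i,\qquad w_{k+1}^{l,i}=v_k^{l,i}-\tilde g_k^{l,i},\\[2pt]
h_k^l=\sum_{i=1}^M\big(j_l(g_k^{l,i})+j_l(\tilde g_k^{l,i})\big),\\[2pt]
\xi_{k+1}=(1-\mu)\xi_k+\eta_1A_1^*h_k^1+\eta_2A_2^*h_k^2 .
\end{cases}\tag{3.1}$$
Record the nonnegative numbers
$$G_k^l=\sum_{i=1}^M\Big(\langle w_k^{l,i}-y_k^l,\,j_l(g_k^{l,i})\rangle+\langle v_k^{l,i}-y_k^l,\,j_l(\tilde g_k^{l,i})\rangle\Big),$$
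$$E_k=\sum_{l}\varepsilon^{-p_l}G_k^l,\qquad H_k=\|x_k-x_0\|^\nu+\frac{E_k}{2M^2}.$$
The output $z_m$ is an iterate $x_k$ for which $H_k$ is smallest. A run evaluates each $Q_l$ exactly $mM$ times. It solves no subproblem and uses neither $\|A_l\|$ nor $R$.

The first lemma constructs a convex function that is almost quadratic at every scale of a given grid.

**Lemma 3.1.** *Fix $l$ and $i$, and write $p=p_l$, $j=j_l$. There is an even convex function $\Phi=\Phi_{l,i}$ such that, for all $a\in\mathbb R$ and all $g$ with $|g|\in\mathcal T_i\cup\{0\}$,*
$$0\le\Phi(a)\le(m+1)^{(2-p)_+}|a|^p,\tag{3.2}$$
$$\Phi(a-g)\le C\big(\Phi(a)+|g|^p\big),\tag{3.3}$$
$$\Phi(a-g)\le\Big(1+\frac Cm\Big)\Phi(a)-j(g)\,a+2|g|^p.\tag{3.4}$$

**Proof.** Put $L=m+1$ and $\Lambda=2^M$. Since $\Lambda\ge L^{2\nu}$ and $\nu\ge p^*$, we have $\Lambda^2\ge L^{p+2}$ and $\Lambda^{p-1}\ge L^2$. Define
$$\psi(b)=\int_0^b\min\{s^{p+1},s,L\}\,ds\quad(b\ge0),\qquad \Phi(a)=\sup_{u\in\mathcal T_i}u^p\,\psi(|a|/u).$$
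The function $\psi$ is increasing and convex, so $\Phi$ is even and convex. Also
$$\psi(b)\le\min\{b^{p+2},\,b^2/2,\,Lb\}\le L^{(2-p)_+}b^p .$$
For $p\ge2$ the last inequality follows by treating $b\le1$ and $b\ge1$ separately. For $p<2$ it follows from $\min\{b^2,Lb\}\le(b^2)^{p-1}(Lb)^{2-p}$. This proves (3.2). The form of the integrand also gives
$$\Phi(ca)\le c^{p+2}\Phi(a)\qquad(c\ge1).\tag{3.5}$$

We claim that, for every $t\in\mathcal T_i$,
$$\tfrac12t^{p-2}b^2-\tfrac12t^p\le\Phi(b)\le\tfrac12t^{p-2}b^2+t^p\qquad(|b|\le Lt).\tag{3.6}$$
On $[0,L]$ we have $(s^2-1)/2\le\psi(s)\le s^2/2$. Hence the term $u=t$ of the supremum gives the lower bound and satisfies the upper bound. A term with $u\ge\Lambda t$ is at most
$$|b|^{p+2}u^{-2}\le L^{p+2}\Lambda^{-2}t^p\le t^p .$$
A term with $u\le t/\Lambda$ is at most
$$L|b|u^{p-1}\le L^2\Lambda^{1-p}t^p\le t^p .$$
This proves (3.6).

Inequalities (3.3) and (3.4) are trivial for $g=0$, so let $|g|=t\in\mathcal T_i$. By (3.5), $\Phi(a-g)\le2^{p+2}\max\{\Phi(a),\Phi(g)\}$. By (3.6), $\Phi(g)\le\frac32t^p$. Together these give (3.3).

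If $|a|\le mt$, then (3.6) applies to both $a$ and $a-g$, and
$$\Phi(a-g)\le\tfrac12t^{p-2}a^2-j(g)a+\tfrac32t^p\le\Phi(a)-j(g)a+2t^p .$$
If $|a|>mt$, then (3.5) gives $\Phi(a-g)\le(1+1/m)^{p+2}\Phi(a)$. In this case convexity of $\psi$ also gives
$$\Phi(a)\ge t^p\,\frac{|a|}{mt}\,\psi(m)\ge\frac m4\,t^{p-1}|a|=\frac m4\,|j(g)a| .$$
Thus (3.4) holds in both cases. $\square$

The term $j(g)a$ in (3.4) is linear in $a$, and this will allow it to cancel against the dual step. Put
$$V_k^l=\sum_{i=1}^M\int\Phi_{l,i}(w_k^{l,i}-A_lq),$$
which is finite by (3.2).

**Lemma 3.2.** *For $l=1,2$ and $0\le k<m$, with $p=p_l$,*

(a) $\|h_k^l\|_{p'}^{p'}\le CG_k^l$;

(b) $\|y_k^l-Q_ly_k^l\|_p^p\le CG_k^l$;

(c) $V_{k+1}^l\le\big(1+\frac Cm\big)V_k^l-\langle x_k-q,A_l^*h_k^l\rangle-\big(\frac12-\frac Cm\big)G_k^l$.

**Proof.** We drop the indices $k$ and $l$. The rounding rule implies
$$4\,|[d]_i|^p\le j([d]_i)\,d,\qquad |d-[d]_i|\le|d|.\tag{3.7}$$

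(a) At each point of $\Omega$, the nonzero numbers among $|g^1|,\dots,|g^M|$ are distinct powers of two. Therefore
$$\Big|\sum_ij(g^i)\Big|\le\frac{\max_i|g^i|^{p-1}}{1-2^{1-p}} .$$
The same holds for the $\tilde g^i$. By (3.7),
$$\|h\|_{p'}^{p'}\le C\sum_i\big(\|g^i\|_p^p+\|\tilde g^i\|_p^p\big)\le CG .$$

(b) Define the even convex functions
$$\chi_i(d)=\sup_{t\in\mathcal T_i}t^{p-1}(|d|-4t)_+ .$$
Only $t\le|[d]_i|$ can contribute to the supremum, so $\chi_i(d)\le j([d]_i)d$. For $d\ne0$, choosing a power of two in $(|d|/16,|d|/8]$ shows that $\sum_i\chi_i(d)\ge\frac12 16^{1-p}|d|^p$. By Lemma 2.1 and (3.7),
$$\int\chi_i(Qy-v^i)\le\int\chi_i(w^i-g^i-y)\le\int\chi_i(w^i-y).$$
Convexity now gives
$$\int\chi_i\Big(\frac{Qy-y}2\Big)\le\frac12\int\chi_i(w^i-y)+\frac12\int\chi_i(v^i-y).$$
Summing over $i$ proves (b).

(c) Fix $i$ and drop it as well. Put $b=A_lq$, so that $Qb=b$. Apply Lemma 2.1, then (3.4) with $a=(w-y)+(y-b)$, and then (3.7):
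$$\int\Phi(v-b)\le\int\Phi(w-g-b)\le\Big(1+\frac Cm\Big)\int\Phi(w-b)-\langle y-b,j(g)\rangle-\tfrac12\langle w-y,j(g)\rangle.\tag{3.8}$$
In the same way,
$$\int\Phi(v-\tilde g-b)\le\int\Phi(v-b)+\frac Cm\int\Phi(v-b)-\langle y-b,j(\tilde g)\rangle-\tfrac12\langle v-y,j(\tilde g)\rangle .$$
Bound the first term on the right by (3.8). For the second, Lemma 2.1, (3.3) and (3.7) give
$$\int\Phi(v-b)\le C\int\Phi(w-b)+C\langle w-y,j(g)\rangle .$$
Summing over $i$ and using $y-b=A_l(x_k-q)$ proves (c). $\square$

**Theorem 3.3.** *In the setting of this subsection there is $m_0$, depending only on the same quantities as $C$, such that for $m\ge m_0$*
$$\|z_m-x_0\|^\nu\le R^\nu+\frac CM,\qquad \|A_lz_m-Q_lA_lz_m\|_{p_l}\le C\,m^{-1/\nu}M^{2/p_l}\quad(l=1,2).\tag{3.9}$$
*Moreover, $z_m\to q$ strongly as $m\to\infty$.*

**Proof.** By Young's inequality,
$$D_k:=\tfrac1{\nu'}\|\xi_k\|^{\nu'}-\langle q-x_0,\xi_k\rangle+\tfrac1\nu R^\nu\ge0 .$$
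Since $\langle x_k-x_0,\xi_k\rangle=\|\xi_k\|^{\nu'}=\|x_k-x_0\|^\nu$, the same inequality gives
$$\langle x_k-q,\xi_k\rangle\ge\tfrac1\nu\big(\|x_k-x_0\|^\nu-R^\nu\big).$$
By Lemma 3.2(a),
$$\|\eta_lA_l^*h_k^l\|\le CM^{-1}\varepsilon^{\nu-1}\big(\varepsilon^{-p_l}G_k^l\big)^{1/p_l'} .$$
We have $\nu'\le p_l'$ and $\varepsilon^{(\nu-1)\nu'}=1/m$. Hence
$$\|\eta_lA_l^*h_k^l\|^{\nu'}\le\frac{C(1+E_k)}{mM^{\nu'}} .$$
Lemma 2.2, applied with $\zeta=\xi_{k+1}-\xi_k$, now yields
$$\begin{aligned}D_{k+1}\le{}&D_k+\sum_l\eta_l\langle x_k-q,A_l^*h_k^l\rangle-\frac\mu\nu\big(\|x_k-x_0\|^\nu-R^\nu\big)\\&+C\mu^{\nu'}\|x_k-x_0\|^\nu+\frac{C(1+E_k)}{mM^{\nu'}} .\end{aligned}\tag{3.10}$$

Let $W_k=D_k+\eta_1V_k^1+\eta_2V_k^2\ge0$. Add to (3.10) the inequalities of Lemma 3.2(c), multiplied by $\eta_l$. The terms containing $A_l^*$ cancel. Since $\sum_l\eta_lG_k^l=E_k/(mM)$, we obtain
$$\begin{aligned}W_{k+1}\le{}&\Big(1+\frac Cm\Big)W_k-\frac M{\nu m}\Big[(1-C\mu^{\nu'-1})\|x_k-x_0\|^\nu-R^\nu\Big]\\&-\Big(\frac12-\frac Cm-\frac C{M^{\nu'-1}}\Big)\frac{E_k}{mM}+\frac Cm .\end{aligned}$$
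Choose $m_0$ so that, for $m\ge m_0$, we have $C\mu^{\nu'-1}\le1/M$ and the last parenthesis is at least $1/4$. As $\nu\ge2$, it follows that
$$W_{k+1}\le\Big(1+\frac Cm\Big)W_k-\frac\tau m,\qquad \tau:=\frac M\nu\Big[\Big(1-\frac1M\Big)\min_{0\le s<m}H_s-R^\nu\Big]-C .\tag{3.11}$$

Next we bound $W_0$. By (3.2),
$$\eta_lV_0^l\le\varepsilon^{\nu-p_l}(m+1)^{(2-p_l)_+}\big(\|A_l\|R\big)^{p_l}.$$
If $p_l\ge2$, the product of the first two factors is at most $1$, because $\nu\ge p_l$. If $p_l<2$, it is at most $2\varepsilon^{\nu(p_l-1)-p_l}\le2$, because $\nu\ge p_l'$. Thus $W_0\le C$.

If $\tau>0$, iterating (3.11) gives $0\le W_m\le e^CW_0-\tau$. So in every case $\tau\le C$, and therefore
$$\min_kH_k\le R^\nu+\frac CM .$$
This gives the first estimate in (3.9). At the selected index it also gives $G_k^l\le C\varepsilon^{p_l}M^2$. The second estimate then follows from Lemma 3.2(b).

Finally, $(z_m)$ is bounded and its residuals tend to zero. By Lemma 2.3, every weak cluster point $z$ belongs to $\Gamma$. By (3.9), $\|z-x_0\|\le R$, so $z=q$. Hence $z_m\rightharpoonup q$ and $\|z_m-x_0\|\to\|q-x_0\|$. Uniform convexity gives $z_m\to q$. $\square$

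**Corollary 3.4.** *Theorem* 1.1(i) *holds.*

**Proof.** Take $X=X_1$, $A_1=I$, $A_2=A$ and $Q_l=J_\lambda^{T_l}(I-\lambda S_l)$. By (H), $Q_l$ is absolutely nonexpansive, and $F(Q_l)=(T_l+S_l)^{-1}(0)$. Run (3.1) from $x_0$ with $m=2,4,8,\dots$, and report the output of the last completed run. A run costs $4mM$ evaluations. So after $n$ evaluations, with $n$ large, the last completed run has $m\ge n/(C\log n)$ and $M\le C\log n$. Apply Theorem 3.3, noting that $1/\nu+2/p_l\le1+1/p_l<2$. $\square$

### 3.2. Lower bounds

A *deterministic method* chooses each evaluation, and finally its output, as an arbitrary function of $A$ and of the answers already received. No continuity or linear-span restriction is imposed.

In our examples $\lambda=1$, $T_1=T_2=0$, $S_1=I-Q$, and $S_2y=y-y^\circ$ for a fixed $y^\circ$. Thus $Q_1=Q$ and $Q_2\equiv y^\circ$. Only $Q$ is hidden from the method, so we may assume that it makes exactly $n$ evaluations of $Q$. Put $N=n+2$.

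The mappings $Q$ have the following form. The interval $[0,1]$ is divided into fixed *regions*, and each region is to be partitioned into finitely many *cells*. Every cell has a prescribed positive measure and a *depth* in $\{1,\dots,N\}$. Each region contains a cell of depth $N$. Only the cells of depth $1$ have prescribed positions. Write $\bar x(Z)$ for the average of $x$ on a cell $Z$, and $\bar x$ for the vector of these averages. Then
$$Qx=\sum_Zf_Z(\bar x)\,\mathbf 1_Z,$$
where $f=(f_Z)$ is a prescribed map. Call a vector indexed by the cells *$k$-flat* if, within each region, it is constant on the cells of depth greater than $k$.

**Lemma 3.5.** *Suppose that $f$ maps $k$-flat vectors to $(k+1)$-flat vectors for $1\le k\le n$. For every deterministic method making $n$ evaluations of $Q$, the cells can be positioned so that, within each region, its output has the same average on all cells of depth $N$.*

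**Proof.** We position the cells while the method runs. When the $k$th query $u_k$ arrives, the cells of depth at most $k$ are in place. Let $U$ be the unassigned part of a region. Using Lemma 2.4, place the cells of depth $k+1$ of that region inside $U$, so that each of $u_1,\dots,u_k$ has the same average on each new cell as on $U$. The averages of these functions on the remainder of $U$ are then unchanged.

All later cells will be placed by the same rule. Hence the final vector $\bar u_k$ is already determined, and it is $k$-flat. So $f(\bar u_k)$ is $(k+1)$-flat, and $Qu_k$ does not depend on the positions of the remaining cells. We return this function as the answer.

When the output $z$ is announced, only the cells of depth $N$ remain. Place them by Lemma 2.4, applied to $u_1,\dots,u_n,z$. $\square$

**Theorem 3.6.** *Let $X_l=L^{p_l}[0,1]$, $p=p_1$ and $n\ge1$. For every deterministic method making $n$ evaluations there are two problems, each satisfying* (H) *with $\lambda=1$, $\operatorname{rank}A=1$, $\|A\|\le1$ and $\operatorname{dist}(0,\Gamma)\le1$, on which its outputs satisfy, respectively,*
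$$\operatorname{res}(z)\ge(n+2)^{-1/p}\qquad\text{and}\qquad\operatorname{res}(z)\ge\tfrac1{54}(n+2)^{-1/p'} .$$
*In particular, Theorem* 1.1(ii) *holds.*

**Proof.** *First problem.* There is one region. Its cells are $Z_k^+$ and $Z_k^-$, $1\le k\le N$, of depth $k$ and measure $1/(2N)$. Let $Qx$ equal $\bar x(Z_{k-1}^\pm)$ on $Z_k^\pm$, where $Z_0^\pm=Z_N^\pm$. This mapping is order preserving and absolutely nonexpansive, and it satisfies the hypothesis of Lemma 3.5. The function $q$ equal to $\pm1$ on the cells $Z_k^\pm$ is a fixed point of norm one.

The functional
$$\phi(x)=N^{1/p'}\Big(\int_{Z_1^+}x-\int_{Z_1^-}x\Big)$$
has norm one, and $\phi(q)=N^{-1/p}$. Put $Ax=\phi(x)\mathbf 1$ and $y^\circ=N^{-1/p}\mathbf 1$. These do not depend on the hidden cells, and $q\in\Gamma$. Position the cells by Lemma 3.5. The output $z$ then has $\bar z(Z_N^+)=\bar z(Z_N^-)$, so $\phi(Qz)=0$. Therefore
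$$\operatorname{res}(z)\ge|\phi(z)|+|\phi(z)-N^{-1/p}|\ge N^{-1/p}.$$

*Second problem.* The regions are $[0,\frac12]$ and $B=(\frac12,1]$. Put $\rho=1-1/N\ge\frac23$. The following table defines the cells and a positive linear operator $P$.

| Cell | Region | Measure | Depth | Value of $Px$ |
|---|---|---|---|---|
| $Z_1$ | $[0,\frac12]$ | $1/(2N^2)$ | $1$ | $0$ |
| $Z_k$, $2\le k\le N$ | $[0,\frac12]$ | $1/(2N^2)$ | $k$ | $\rho\,\bar x(Z_{k-1})$ |
| $Z_*$ | $[0,\frac12]$ | $\rho/2$ | $N$ | $\rho\,\bar x(Z_*)$ |
| $B_0$ | $B$ | $1/(2N)$ | $N$ | $\rho\,\bar x(B_0)+\bar x(Z_N)/N$ |
| $B_*$ | $B$ | $\rho/2$ | $N$ | $\rho\,\bar x(B_*)+\bar x(Z_*)/N$ |

We have $P\mathbf 1\le\mathbf 1$, and $\int P\mathbf 1_Z\le|Z|$ for every cell $Z$. For $Z_N$ and $Z_*$ the latter follows from $|B_0|/N=|Z_N|$ and $\rho|Z_*|+|B_*|/N=|Z_*|$. Thus $P$ is a contraction in $L^1$ and in $L^\infty$.

Let $q_k=3N\rho^{k-N}-N$ for $1\le k\le N$. Then $q_N=2N$, and $q_k=\rho q_{k-1}-1$ for $k\ge2$. Also $2N\le q_k\le9N$, because $\rho^{1-N}\le e$. Define
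$$Qx=(Px-1)_++q_1\mathbf 1_{Z_1},\qquad Ax=\Big(\int_Bx\Big)\mathbf 1,\qquad y^\circ=\tfrac12\mathbf 1 .$$
The mapping $Q$ is order preserving and absolutely nonexpansive, and $\|A\|\le1$. Let $q$ equal $q_k$ on $Z_k$, $N$ on $B_0$, and $0$ elsewhere. Then $Qq=q$; on $B_0$ this is the identity $\rho N+2-1=N$. Moreover $Aq=y^\circ$, so $q\in\Gamma$. The support of $q$ has measure $1/N$, whence
$$\|q\|_p\le9N^{1/p'}.\tag{3.12}$$

Suppose that $\bar x$ is $k$-flat for some $1\le k\le n$, with constant values $c$ in the first region and $b$ in the second. On the cells of depth greater than $k+1$, the function $Qx$ equals $(\rho c-1)_+$ in the first region and $(\rho b+c/N-1)_+$ in the second. So Lemma 3.5 applies.

For the resulting output $z$, write
$$c=\bar z(Z_N)=\bar z(Z_*),\qquad b=\bar z(B_0)=\bar z(B_*).$$
At least one of the following cases occurs.

* If $b<\frac12$, then $\|Az-y^\circ\|_{p_2}=\frac12|b-1|\ge\frac14$.
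* If $c\ge\frac12$, then $\int_{Z_*}(z-Qz)=\frac\rho2\big(c-(\rho c-1)_+\big)\ge\frac\rho2\min\{c,1\}\ge\frac16$.
* If $c<\frac12\le b$, then $\rho b+c/N\le b$, and so $\int_B(z-Qz)\ge\frac12\min\{b,1\}\ge\frac14$.

Since $\|\cdot\|_p\ge\|\cdot\|_1$ on $[0,1]$, we have $\operatorname{res}(z)\ge\frac16$ in every case.

Finally, put $\sigma=1/(9N^{1/p'})$ and carry out the same argument with $\sigma Q(\cdot/\sigma)$ and $\sigma y^\circ$ in place of $Q$ and $y^\circ$. This preserves (H) and multiplies solutions and the residual bound by $\sigma$. By (3.12), the rescaled problem has a solution of norm at most one, and the output has residual at least $\sigma/6$. $\square$

**Remark 3.7.** For $p<2$, the coupling operator makes the problem strictly harder. If $X_1=X_2=L^p$ and $A=I$, consider $x_{k+1}=\frac12x_k+\frac14Q_1x_k+\frac14Q_2x_k$. The $2$-uniform convexity of $L^p$ gives
$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-c_p\operatorname{res}(x_k)^2 .$$
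The best of $n$ iterates therefore has residual $O(n^{-1/2})$. By Theorem 3.6, a single scalar constraint lowers the exponent from $1/2$ to $1/p'$.

**Remark 3.8.** We do not know whether the logarithmic factor is necessary, or what the optimal exponent is when $p_2^*>p_1^*$. Theorem 3.6 concerns deterministic methods and the whole class (H). It makes no claim about randomized methods or about subclasses such as $S_1=S_2=0$.

## 4. Application and examples

### 4.1. Split convex minimization problem

Let $\Omega_l$ have finite measure and let $2\le p_l<\infty$. Let $\varphi_l:L^2(\Omega_l)\to[0,\infty]$ be convex and lower semicontinuous with $\varphi_l(0)=0$. Assume that
$$\varphi_l\big(x+\pi(y-x)\big)+\varphi_l\big(y-\pi(y-x)\big)\le\varphi_l(x)+\varphi_l(y)$$
for every nondecreasing $1$-Lipschitz function $\pi:\mathbb R\to\mathbb R$ with $\pi(0)=0$. The energies $\int|\nabla x|^r$, $1<r<\infty$, and the total variation are examples.

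Let $\mathcal N_l(x)=\int_{\Omega_l}\int_0^{x(\omega)}f_l(\omega,s)\,ds\,d\omega$. Here $f_l$ is measurable, $f_l(\omega,\cdot)$ is nondecreasing and $\lambda^{-1}$-Lipschitz, and $f_l(\cdot,0)\in L^{p_l}$.

**Theorem 4.1.** *Under these assumptions, let $A:L^{p_1}\to L^{p_2}$ be bounded and linear, and suppose that*
$$\Gamma=\{x\in L^{p_1}:\ x\in\operatorname{argmin}(\varphi_1+\mathcal N_1),\ Ax\in\operatorname{argmin}(\varphi_2+\mathcal N_2)\}\ne\emptyset .$$
*Then the conclusions of Theorem* 1.1(i) *hold with $Q_l=(I+\lambda\partial\varphi_l)^{-1}(I-\lambda\nabla\mathcal N_l)$.*

**Proof.** By [2, Section 7], the resolvents of $\partial\varphi_l$ are order preserving and absolutely nonexpansive on $L^2$. They fix $0$, so by Lemma 2.1 they map $L^{p_l}$ into itself. The mapping $I-\lambda\nabla\mathcal N_l$ acts pointwise by $1$-Lipschitz functions and also preserves $L^{p_l}$. Thus (H) holds. The fixed points of $Q_l$ in $L^{p_l}$ are the minimizers of $\varphi_l+\mathcal N_l$ which lie in that space. $\square$

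### 4.2. Examples

The first example shows that (H) does not rescue the scheme (1.2).

**Example 4.2.** Let $p\neq2$, $X_1=\ell_p^3$, $X_2=\mathbb R$ and $S_1=S_2=0$. Let $T_1$ and $T_2$ be the Euclidean normal cone operators of the constant vectors and of $\{0\}$, respectively. Then $Q_1$ replaces each coordinate by the mean, $Q_2=0$, and (H) holds.

Choose $c$ strictly between $2$ and $2^{1/(p-1)}$, and put $w=(c,-1,-1)$ and $A=J_1w\in X_1^*$. Then $0\in\Gamma$, and $AQ_1w$ is a positive multiple of $(c-2)(c^{p-1}-2)<0$. Fix $\gamma>0$ and $\alpha_n=\alpha\in(0,1)$, and put $U=\alpha I+(1-\alpha)Q_1$. The scheme (1.2) becomes
$$x_{n+1}=Uu_n-\gamma(Au_n)Uw .$$
For $\zeta>1$ let
$$e_\zeta=(\zeta I-U)^{-1}Uw=\frac{Q_1w}{\zeta-1}+\frac{\alpha(w-Q_1w)}{\zeta-\alpha}.$$
The number $\gamma Ae_\zeta$ tends to $-\infty$ as $\zeta\downarrow1$ and to $0$ as $\zeta\to\infty$. It therefore equals $-1$ for some $\zeta>1$. Starting from $x_0=x_1=e_\zeta$, we obtain $x_n=t_ne_\zeta$ with
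$$t_{n+1}=\zeta\big(t_n+\theta_n(t_n-t_{n-1})\big).$$
Hence $t_n\ge\zeta^{n-1}\to\infty$ for every choice of $\theta_n\ge0$.

The second example shows that accretivity in $L^p$ alone cannot replace (H) in the rate estimate. It rests on the asymmetry behind the failure of Opial's condition in $L^p$ [15].

**Example 4.3.** Let $p=p_1\ne2$. In the notation of Section 3.2, take $Ax=(\int_0^1x)\mathbf 1$ and $y^\circ=\mathbf 1$. Run a deterministic method for any finite number of evaluations, always answering $Qu=0$. By Lemma 2.4 there is a set $Z$ of measure $\frac13$ on which all the queries and the output $z$ have the same averages as on $[0,1]$. Put
$$f=3\cdot\mathbf 1_Z-\mathbf 1,\qquad v=|f|^{p'-1}\operatorname{sgn}f,\qquad Qx=\frac{\langle x,f\rangle}{\langle v,f\rangle}\,v .$$
Then $Q$ is a norm-one projection on $L^p$ which vanishes at every query and at $z$. Since $\int v=(2^{p'-1}-2)/3\neq0$, the problem has the solution $v/\int v$, whose norm depends only on $p$. Nevertheless,
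$$\operatorname{res}(z)=\|z\|_p+\Big|\int z-1\Big|\ge1 .$$
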